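# Sublinear variance coding by the first spikes of integrate and fire neurons with correlated inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ uncoupled leaky integrate and fire neurons whose white noise inputs have correlation $0<c<1$. The initial voltages are independent, with a log-concave density that vanishes linearly at threshold. We ask how much Kullback–Leibler information the first spikes in a fixed window carry about a step in the input. With independent inputs this information is proportional to $N$. With correlated inputs the information about a step in the mean is bounded. We prove that the information about a step in the variance behaves in neither way: for large $N$ it lies between two powers of $N$ with exponents strictly between 0 and 1. The upper exponent can be taken arbitrarily small when $c$ is small, so the growth exponent is discontinuous at $c=0$. The proofs rest on a monotone shift of the common input that imitates the step exactly, but is too rough to be mistaken for noise.

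## 1 Introduction

A signal can reach a neuron through the mean of its input or through the size of the fluctuations. For integrate and fire (IF) neurons driven by white noise, the second route is fast, since the firing rate jumps when the input variance does (Lindner and Schimansky-Geier, 2001; Silberberg et al., 2004). Rosenbaum et al. (2010) compared these routes in cell pairs with correlated inputs, using finite volume simulations and a Gaussian approximation. They proposed that variance is the best channel, both for single cells and for populations.

Whether a channel serves a population well depends on how information accumulates with the number of cells. Shared fluctuations that resemble the signal make information saturate (Zohary et al., 1994; Moreno-Bote et al., 2014), and this happens to the mean. There is reason to expect that variance escapes. Common input translates the voltages of a population, while a change in variance alters their spread. In Gaussian population models, the information in response variances does grow linearly despite correlations (Shamir and Sompolinsky, 2004). We know of no corresponding result for the spike times of IF neurons with common noise.

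Here we study the first spikes of uncoupled leaky IF neurons in a fixed window. Initial voltages are drawn independently from a log-concave density that vanishes linearly at threshold. We show that the information about a variance step is unbounded, so variance does outperform the mean in large populations. However, any correlation $0<c<1$ destroys linear growth, and the growth exponent tends to zero with $c$.

We first rewrite the model as Brownian motion absorbed by a moving threshold, which represents the common input. For Brownian thresholds, the conditional hitting law is known to be singular (Krylov, 2013, under a restriction on the noise ratio; Benjamini and Shamov, 2016). There is therefore no population firing rate to linearize, a difficulty also discussed by Hambly et al. (2026).

Next we construct a shift of the threshold that hides the step. This is an inverse first passage problem. Its existence and uniqueness theory is due to Anulova (1980), Chen et al. (2011) and Ekström and Janson (2016), and Klump and Kolb (2023) treated it with stochastic orders. We use the discretization and the stopping formula from that literature.

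Finally, we estimate the regularity of the shift. Its monotonicity gives the upper bounds and its roughness gives the lower bound. The technical arguments are in the appendices.

## 2 Model Description

We measure time in membrane time constants and place the threshold at 1. Until it spikes, cell $i$ obeys

$$dV_i=(\mu-V_i)\,dt+\sqrt{2D}\,\big(\sqrt{1-c}\,dB_i+\sqrt c\,dW\big),\qquad i=1,\dots,N, \tag{1}$$

where $W,B_1,\dots,B_N$ are independent standard Brownian motions. We make one assumption on the initial state.

**(A)** The distances $1-V_i(0)$ are independent of each other and of the inputs. They have a common log-concave density $P_0$ on $(0,\infty)$, and $P_0(y)/y$ has a finite positive limit as $y\downarrow0$.

The last condition says that the initial firing rate is finite and nonzero. For example, (A) holds for the stationary density of a non-refractory cell whose mean input does not exceed its reset potential.

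Under hypothesis 0 the input has parameters $(\mu_0,D_0)$. Under hypothesis 1 it steps to $(\mu_1,D_1)$ at time zero. The initial law and $c$ are the same in both cases. For each cell we observe the time of its first spike in a window $[0,t_*]$, or that there was none. If the refractory period is at least $t_*$, this is the entire output. Writing $\mathbb P_j^N$ for the law of the observation under hypothesis $j$, we define the information about the step as

$$I_N=\mathrm{KL}(\mathbb P_1^N\,\|\,\mathbb P_0^N).$$

### 2.1 Reduction to a moving threshold

Under hypothesis $j$, run $e^t(1-V_i)/\sqrt{2D_j}$ on the clock $(e^{2t}-1)/2$. From now on $t$ denotes this clock, and the window is $[0,H]$. After renaming the Brownian motions, the process becomes

$$\frac{1-V_i(0)}{\sqrt{2D_j}}+\sigma B_i(t)-\sqrt c\,W_t-g_j(t),\qquad \sigma^2=1-c,\qquad g_j(t)=\frac{(\mu_j-1)(\sqrt{1+2t}-1)}{\sqrt{2D_j}} .$$

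Let $\xi=(1-V(0))/\sqrt{2D_1}$, with density $p_0$. Put $\lambda=\sqrt{D_1/D_0}$ and $\Lambda=\max(\lambda,1/\lambda)$.

- Under hypothesis 1, a cell spikes at the first time $T$ when $X=\xi+\sigma B$ meets $b=\sqrt c\,W+g_1$.
- Under hypothesis 0, it spikes when $\tilde X=\lambda\xi+\sigma B$ meets $\sqrt c\,W+g_0$.

A variance step is thus a dilation of the initial state, together with a smooth change of drift.

Given $W$, the cells are independent. We write $\mathbb P_W$ and $\mathbb E_W$ for conditioning on $W$, and $M$ for the conditional law of $T$. We also set

$$m(t)=\mathbb P_W(T>t),\qquad S(t,x)=\mathbb P_W(T>t,\ X_t>x),\qquad p=-\partial_xS,$$

$$\rho_t(y)=p(t,b_t+y),\qquad F_t(y)=\int_0^y\rho_t .$$

Thus $F_t(y)$ is the fraction of cells that have not fired and lie within distance $y$ of threshold.

## 3 Response to step changes in the input

Let $\omega=\arccos(-c)\in(\pi/2,\pi)$. This is the angle at the threshold corner of the two-cell Fokker–Planck domain, in coordinates that make the diffusion isotropic.

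**Theorem 1.** *Assume (A) and $0<c<1$, and fix $t_*>0$.*

*(i) If $D_1=D_0$, then $I_N\le(\mu_1-\mu_0)^2t_*/(4cD_0)$ for all $N$.*

*If $D_1\ne D_0$, the following hold for arbitrary $\mu_0,\mu_1$.*

*(ii) For every $\varepsilon>0$,*
$$I_N\le C\,N^{\alpha(c)+\varepsilon},\qquad \alpha(c)=\frac{2\omega}{\pi+\omega}<1 .$$

*(iii) For every $\varepsilon>0$ there is $c_*>0$, depending only on $\varepsilon$ and $D_1/D_0$, such that $I_N\le CN^\varepsilon$ whenever $0<c<c_*$.*

*(iv) There is $a>0$ such that $I_N\ge N^a$ for all sufficiently large $N$.*

*The constants $C$ and $a$ may depend on everything except $N$.*

Part (i) is the familiar saturation argument and is included for comparison. A step in the mean is produced by giving $W$ in Eq. (1) the drift $(\mu_1-\mu_0)/\sqrt{2cD_0}$. The stated bound is the relative entropy of this change.

When $c=0$ we have $I_N=NI_1$, and $I_1>0$ for a variance step because the initial firing rate changes. The exponent $\limsup_N\log I_N/\log N$ therefore equals 1 at $c=0$. It lies strictly between 0 and 1 for $0<c<1$, and tends to 0 as $c\downarrow0$.

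The upper bounds apply to every readout of these spikes. By the data processing inequality, a detector that reports the step with probability at least $1/2$ has false alarm probability at least $\frac14e^{-2I_N}$. False alarms thus cannot decay exponentially in $N$.

## 4 Description of the Method

From here on $\lambda\ne1$, and expectations refer to hypothesis 1 unless stated otherwise. The letter $C$ denotes constants that do not depend on $N$, on time, or on the scale under discussion.

### 4.1 A shift of the common input that imitates the step

**Proposition 1.** *There is a continuous process $A$ on $[0,H]$, adapted to $W$ and with $A_0=0$, such that $\tilde X$ absorbed at $\tilde b=b+A$ has conditional survival function $m$. Almost surely, $A$ is monotone and not constant. For each $\beta<1/2$, its $\beta$-Hölder norm has moments of all orders.*

*Moreover, $p(t,\cdot)$ is log-concave. If tildes refer to $\tilde X$ absorbed at $\tilde b$, the map $Q_t$ defined for $t>0$ and $x>b_t$ by*
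$$\tilde S(t,Q_t(x))=S(t,x)$$
*has derivative between $1$ and $\lambda$.*

In particular,

$$F_t(y/\Lambda)\le\tilde F_t(y)\le F_t(\Lambda y). \tag{2}$$

If $A$ had finite expected energy $\mathbb E\int\dot A^2$, the information would saturate as in part (i). We will see that it does not. Instead we give a smoothed version of $A$ to the common input. The remainder is supplied through the private inputs, and matters mainly for cells near threshold. Setting $A_t=0$ for $t<0$, we measure the two costs by

$$G_0(r)=r^{-4}\,\mathbb E\int_0^H(A_t-A_{t-r^2})^2dt,\qquad G_1(r)=r^{-4}\,\mathbb E\int_0^HF_t(r)(A_t-A_{t-r^2})^2dt .$$

**Proposition 2.** *Suppose that $G_0(r)\le Cr^{-a_0}$ and $G_1(r)\le Cr^{a_1}$ for small $r$, with $a_0,a_1\in(0,2]$. Then $I_N\le CN^{a_0/(a_0+a_1)+\varepsilon}$ for every $\varepsilon>0$.*

### 4.2 Regularity of the shift

For weak correlations the shift is almost Lipschitz in mean square.

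**Proposition 3.** *For every $\eta\in(0,1/10)$ there is $c_*(\eta,\lambda)>0$ such that $G_0(r)\le Cr^{-10\eta}$ for small $r$, whenever $0<c<c_*$.*

It always falls short of being Lipschitz by a power. For $h=2^{-n}H$ let

$$\mathcal V(h)=\mathbb E\sum_{0\le k<2^n}(A_{(k+1)h}-A_{kh})^2 .$$

**Proposition 4.** *For every $0<c<1$ there is $\chi>0$ such that $\mathcal V(h)\ge h^{1-\chi}$ for all sufficiently small $h=2^{-n}H$.*

*Proof of Theorem 1 (ii) and (iii).* Let $K$ be the $\beta$-Hölder norm of $A$. Since $A$ is monotone,

$$\int_0^H|A_t-A_{t-r^2}|^n\,dt\le(Kr^{2\beta})^{n-1}r^2|A_H| .$$

With $n=2$ and $\beta$ near $1/2$, this shows that any $a_0\in(1,2]$ is admissible. Lemma 1 below gives $\mathbb E\int F_t(r)^2dt\le Cr^{2+\pi/\omega-\varepsilon}$. With $n=4$ and the Cauchy–Schwarz inequality, any positive $a_1<(\pi/\omega-1)/2$ is admissible. Proposition 2 now gives (ii).

For $c\le1/2$ we may take $a_1=1/5$, and for small $c$ Proposition 3 allows $a_0=10\eta$. This gives (iii). ∎

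Part (iv) is deduced from Proposition 4 in Appendix C.2. There we reconstruct the threshold from the spikes and test whether its increments can be predicted.

## 5 Discussion

Within the model considered, Theorem 1 confirms that variance is a better population channel than the mean, as Rosenbaum et al. (2010) proposed. It also shows that calculations for independent cells overstate the capability of this channel by a power of $N$. Common input cannot imitate the effect of a variance step on the voltages. It can imitate the effect on the first spikes exactly, and in the limit of large populations only the fine structure of the required input gives the step away.

We have not identified the growth exponent or shown that $\log I_N/\log N$ converges. Part (iii) shows that $\alpha(c)$ is not sharp for small $c$. The constants are not uniform as $c\downarrow0$, so the theorem does not say how large a population must be before growth slows.

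The lower bound uses white noise and precise spike times. The upper bounds concern one spike per cell, and intervals between successive spikes of identified cells may carry additional information. We have also not treated steps in the correlation itself.

## Appendix A: Construction of the shift

We call a quantity *negligible in $y$* if it is $O(y^n)$ as $y\downarrow0$, for every $n$.

### A.1 The density near threshold

Time reversal of Brownian motion gives

$$\rho_t(y)=\mathbb E_W\big[p_0(y+Z_t);\ y+Z_v>0\text{ for }v\le t\big],\qquad Z_v=\sigma B_v+b_t-b_{t-v}. \tag{3}$$

For $t>0$ and $x>b_t$, the density $p$ is bounded and positive, and solves $\partial_tp=\frac{\sigma^2}2p''$.

**Lemma 1.** *There is $y_0\in(0,1)$ such that the following hold for $0<y\le y_0$. If $t\le H$, $q>0$ and $\vartheta=1-c(1+2q)>0$, then*

$$\mathbb E\,\rho_t(y)^{-q}\le Cy^{-q/\vartheta},\qquad \mathbb E\,F_t(y)^{-q}+\mathbb E\,M(t,t+y^2]^{-q}\le Cy^{-2q/\vartheta}. \tag{4}$$

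*For every $\varepsilon>0$, we also have $\mathbb E\int_0^HF_t(y)^2dt\le Cy^{2+\pi/\omega-\varepsilon}$.*

*Proof.* Let $\mathbb E^*$ refer to the model with $g_1=0$. On $[0,H+1]$, the Cameron–Martin density between the two laws of $b$ has all moments. Under $\mathbb E^*$, the process $Z$ is a standard Brownian motion.

By (A), we can choose $y_0$ so that $p_0(y)\ge C^{-1}\sin(\pi y/2y_0)$ on $(0,2y_0)$. The sine is a Dirichlet eigenfunction, so Eq. (3) gives $\mathbb E^*\rho_t(y)\ge y/C$. It follows that $\mathbb E^*F_t(y)$ and $\mathbb E^*M(t,t+y^2]$ are at least $y^2/C$.

Each of these three variables has the form $Y=\mathbb E_Wf(\sigma B+\sqrt c\,W')$, where $f\ge0$ is bounded and $W'$ is a Brownian motion determined by $W$. The reverse hypercontractive inequality of Borell (1982) states that
$$\|Y\|_{s}\ge\|f\|_{s'}\qquad\text{when } s<s'<1\text{ and }c\le\frac{1-s'}{1-s}.$$
Take $s=-2q$ and $s'=\vartheta$. Since $f$ is bounded, $\mathbb E^*f^\vartheta\ge\mathbb E^*Y/C$. Hence $\mathbb E^*Y^{-2q}\le C(\mathbb E^*Y)^{-2q/\vartheta}$, and Cauchy–Schwarz restores the drift. This proves Eq. (4).

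For the last claim we use a wedge estimate, as in Bush et al. (2011). Planar Brownian motion started at $z$ stays in a wedge of angle $\omega$ and vertex 0 until time $t$ with probability at most $C(|z|/\sqrt t)^{\pi/\omega}$ (Spitzer, 1958). Applying Eq. (3) to two cells gives
$$\mathbb E^*F_t(y)^2\le Cy^2(y/\sqrt t)^{\pi/\omega}.$$
This is integrable in $t$ because $\pi/\omega<2$. Since $F\le1$, Hölder's inequality restores the drift with an arbitrarily small loss in the exponent. ∎

### A.2 Recovering the threshold from the survival function

The following representation is due to Ekström and Janson (2016) for a fixed starting point. We include the short argument in our setting.

**Lemma 2.** *For $X$ or $\tilde X$ absorbed at any continuous threshold $f$ with $f(0)=0$, and for $s\le t$,*

$$S(t,x)=\inf_{\tau\le t-s}\mathbb E\big[m(t-\tau)1_{\tau<t-s}+S(s,x+\sigma B_{t-s})1_{\tau=t-s}\big], \tag{5}$$

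*where $\tau$ ranges over stopping times of $B$. Also, $f(t)=\sup\{x:S(t,x)=m(t)\}$.*

*Proof.* Neither the hitting time nor the position has atoms, so $S$ is continuous. We have $S\le m$, with equality exactly when $x\le f(t)$.

Ignoring absorption after time $t'<t$ gives $S(t,x)\le\mathbb ES(t',x+\sigma B_{t-t'})$. Thus $v\mapsto S(t-v,x+\sigma B_v)$ is a bounded submartingale. It is a martingale until the path meets $f$, since $S$ solves the heat equation above $f$. Optional stopping proves Eq. (5). ∎

Thus $f(t)$ is a measurable function of $m|_{[0,t]}$, once the initial law is specified.

### A.3 Proof of Proposition 1

*Discretization.* Fix $W$, and test the threshold only at the times $k\delta$, where $\delta=2^{-n}H$. Let $m^n$ be the resulting survival probabilities of $X$. Choose levels $\tilde b^n_{k\delta}$ successively so that $\tilde X$ has the same survival probabilities. Put $A^n=\tilde b^n-b$ on the grid, with $A^n_0=0$, and interpolate linearly. Both $S^n$ and $\tilde S^n$ obey

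$$S^n(t+\delta,x)=\min\big\{m^n(t+\delta),\ \mathbb E_WS^n(t,x+\sigma B_\delta)\big\}. \tag{6}$$

*Ordering.* Write $U\preceq U'$ if every difference of quantiles of $U$ is at most the corresponding difference for $U'$. This order survives conditioning both variables to exceed their quantiles of the same level. It also survives adding to both an independent variable with a log-concave density (Lewis and Thompson, 1981).

Let $U$ and $\tilde U$ be the positions at a grid time, conditioned on survival. The law of $U$ is log-concave, since convolution and truncation preserve this property.

Suppose $\lambda>1$. Initially $U\preceq\tilde U\preceq\lambda U$. If this holds at one grid time and $Z$ is the next Gaussian increment, then

$$U+Z\preceq\tilde U+Z\preceq\lambda U+Z\preceq\lambda U+\lambda Z .$$

The last step adds the log-concave variable $\lambda U$ to $Z\preceq\lambda Z$. After truncation, the ordering holds at the next grid time. The quantile map $Q^n$ therefore has slopes in $[1,\lambda]$.

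In particular, $\tilde U$ stochastically dominates $U+A^n_{k\delta}$. This persists after adding $Z$, and comparing quantiles gives $A^n_{(k+1)\delta}\ge A^n_{k\delta}$. If $\lambda<1$, all these inequalities are reversed.

*Increments.* Let $s<t$ be grid times and let $R,d>0$. We drop the superscript $n$ and claim that

$$F_t(d/\Lambda)>\mathbb P_W\big(\sigma B_{t-s}>R-d-|b_t-b_s|\big)\quad\Longrightarrow\quad|A_t-A_s|\le d+R\sup_{0<x-b_s\le R}|Q_s'(x)-1| . \tag{7}$$

Denote the last term by $g$, and let $a=A_s+g$. Then $\tilde S(s,x+a)\le S(s,x)$ for all $x\le b_s+R$. By Eq. (6),

$$\tilde S(t,x+a)-S(t,x)\le\mathbb P_W(x+\sigma B_{t-s}>b_s+R).$$

If $A_t>a+d$, the left side at $x=b_t+d$ equals $F_t(d)$, contrary to the hypothesis. For the other direction take $a=A_s-g$, which gives the same bound on $S(t,x)-\tilde S(t,x+a)$. If $A_t<a-d$, this difference at $x=b_t$ is at least $\tilde F_t(d)\ge F_t(d/\Lambda)$. This proves Eq. (7).

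The discrete $F_t$ is at least the continuous one, so Eq. (4) applies to it uniformly in $n$. First take $s=0$, $t=H$ and $d=y_0$. The hypothesis of Eq. (7) fails with probability negligible in $1/R$, so all moments of $A^n_H$ are bounded.

Next, for small $\ell=t-s$, take

$$d=\ell,\qquad R=3\ell^\beta . \tag{8}$$

The hypothesis now fails with probability negligible in $\ell$. Hence $\mathbb E|A^n_t-A^n_s|^q\le C|t-s|^{\beta q}$ for all $q$ and all $\beta<1/2$. By Kolmogorov's criterion, the Hölder norms of $A^n$ of any order below $1/2$ have bounded moments.

*Passage to the limit.* By Fatou's lemma and the Arzelà–Ascoli theorem, for almost every $W$ a subsequence of $A^n$ converges uniformly to a continuous monotone $A$. The variable $\min_{u\le t}(\tilde X_u-b_u-A_u)$ has no atoms, since $\xi$ has a density, and the same is true for $X-b$. Therefore $m^n$, $S^n$ and $\tilde S^n$ converge to their continuous counterparts. The two limiting survival functions agree, and the ordering and log-concavity pass to the limit.

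By Lemma 2, $A$ does not depend on the subsequence and is adapted. Fatou's lemma gives the moment bounds. Eq. (7) holds for the limit at all times $s<t$, by the same argument with Eq. (5) in place of Eq. (6).

Finally, the probability of surviving until $H$ above $b$ is strictly increasing in the starting point. So $\xi$ and $\lambda\xi$ give different survival probabilities above $b$, and $A\not\equiv0$. ∎

## Appendix B: Upper bounds

### B.1 Proof of Proposition 2

Fix a small $\varepsilon>0$ and a small $r$. Put $\kappa=2+\varepsilon$ and $h=r^\kappa$. Choose $\beta<1/2$ with $\beta\kappa>1$ and $2\beta>1-\varepsilon$.

For one cell let $\tilde Y=\tilde X-\tilde b$. We use two smoothings of $A$, both starting at zero:

$$\dot{\bar A}=\frac{A-\bar A}h,\qquad \dot{\hat A}=\gamma e,$$

where

$$e=A-\hat A,\qquad \gamma=\min(r,U)^{-\kappa},\qquad U=\min(\tilde Y,\tilde Y+e).$$

The first smoothing is common to all cells. The second is specific to the cell, and its equation is locally Lipschitz while $U>0$. Since $e_t=\int_0^t\exp(-\int_u^t\gamma)\,dA_u$, the error $e$ has the sign of $A$, and $\hat A$ is monotone and bounded.

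*The error vanishes at threshold.* If $A$ increases, then $U=\tilde Y$. If $A$ decreases, then $U=\tilde X-b-\hat A$ and $-\hat A$ increases. In either case
$$U_u\le U_t+K(t-u)^\beta\qquad\text{for }u\le t.$$
Here and below $K\ge1$ denotes random variables with all moments, not depending on $r$, $y$ or $t$.

Suppose $U_t\le y\le r$. Then $\gamma\ge(2Ky^{2\beta})^{-\kappa}$ on $[t-y^2,t]\cap[0,H]$, so

$$|e_t|\le|A_t-A_{t-y^2}|+|A_H|\exp\big(-(2K)^{-\kappa}y^{2-2\beta\kappa}\big)\le|A_t-A_{t-y^2}|+Ky^{10}. \tag{9}$$

Thus $e\to0$ when $U\to0$. It follows that $\tilde Y$ and $\tilde Y+e$ first vanish at the same time, $\tilde T$.

*A coupling.* Let $\Xi=\bar A-\hat A$ up to $\tilde T$, and hold it constant afterwards. Up to $\tilde T$, the distance from $\tilde X+\Xi$ to the threshold $b+\bar A$ is $\tilde Y+e$. This particle therefore spikes at $\tilde T$. By Proposition 1, $N$ such cells produce exactly the law $\mathbb P_1^N$.

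They are obtained from hypothesis 0 by adding adapted drifts to the driving Brownian motions. Adding an adapted drift $u$ to a standard Brownian motion gives a law with relative entropy at most $\frac12\mathbb E\int|u|^2$ (see Lehec, 2013). By data processing,

$$I_N\le\frac1{2c}\,\mathbb E\int_0^H(\dot{\bar A}+\dot g_1-\dot g_0)^2dt+\frac N{2\sigma^2}\,\mathbb E\int_0^H\dot\Xi^2dt . \tag{10}$$

*The common cost.* We have $|A_t-\bar A_t|\le\sum_{j\ge0}\exp(-j)\,|A_{t-jh}-A_{t-(j+1)h}|$. The first term in Eq. (10) is therefore at most $C+CG_0(\sqrt h)\le Cr^{-a_0-\varepsilon}$.

*The private cost.* Before $\tilde T$ we have $\dot\Xi+\Xi/h=-(\gamma-1/h)e$. Square this and integrate, using $\int\Xi\dot\Xi\ge0$, to obtain

$$\int_0^H\dot\Xi^2dt\le\int_0^{\tilde T\wedge H}U^{-2\kappa}e^2\,1_{U\le r}\,dt .$$

Split the integral according to $U\in(y/2,y]$, with $y=2^{-j}r$, and put $y'=y^{1-\varepsilon}$. On this set, Eq. (9) gives $\tilde Y\le U+|e|\le Ky^{2\beta}$. This is at most $y'/\Lambda$ outside an event of probability negligible in $y$. By Eqs. (2) and (9) and the monotonicity of $A$, the expected contribution is at most

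$$Cy^{-2\kappa}\big(y'^{\,4}G_1(y')+y^{20}\big)\le Cy^{a_1-8\varepsilon}.$$

Summing over $j$ gives $I_N\le Cr^{-a_0-\varepsilon}+CNr^{a_1-8\varepsilon}$. Take $r=N^{-1/(a_0+a_1)}$ for large $N$. Smaller $N$ are covered because $I_N$ is nondecreasing. ∎

### B.2 Proof of Proposition 3

We show that $Q'\to1$ almost linearly at threshold. The argument is an iteration over scales on which the threshold is nearly flat, in the spirit of De Silva (2011). Throughout, $c\le1/2$.

*An equation for the quantile map.* Let $\phi=p'/p$ and $k=1/Q'\in[1/\Lambda,\Lambda]$. Log-concavity gives $\phi'\le0$. Since $S$ and $\tilde S$ solve the heat equation, differentiating $\tilde S(t,Q)=S(t,x)$ gives

$$\tfrac2{\sigma^2}\,\partial_tQ=\phi\,(Q'-k)-k' .$$

Let $w=\max(Q',k)-1$, so that $|Q'-1|\le w\le\Lambda$. Differentiating once more,

$$\tfrac2{\sigma^2}\,\partial_tw=k^2w''+(1+k^2)\phi w'+\begin{cases}(1+k)\phi'w-2k^3w'^2,&\lambda>1,\\ (k+k^2)\phi'w,&\lambda<1.\end{cases}$$

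In the first case $k\le1$, and in the second $k\ge1$. In both,

$$\tfrac2{\sigma^2}\,\partial_tw\le\mathcal Lw,\qquad \mathcal Lf:=k^2f''+(1+k^2)(\phi f)' . \tag{11}$$

A direct computation also gives

$$\big(\tfrac2{\sigma^2}\partial_t-\mathcal L\big)\frac1p=-\frac{2\phi'}p\ge0 . \tag{12}$$

Almost surely, every point of a Brownian lateral boundary is regular for the heat equation (Krylov, 2003). Indeed, by Davis (1983), almost surely $\limsup_{v\downarrow0}(b_{t-v}-b_t)/\sqrt v>-\infty$ for all $t>0$ simultaneously, and Blumenthal's zero-one law gives regularity. Consequently $1/p\to\infty$ at the threshold.

*One scale.* Fix $s>0$. For $r^2<s$ define

$$\mathcal B_r=\{(t,x):s-r^2\le t\le s,\ b_t<x\le b_s+r\},\qquad \Pi(r)=\sup_{\mathcal B_r}p,\qquad \Omega(r)=\sup_{\mathcal B_r}w .$$

Call $r$ *flat* if $|b_t-b_s|\le\zeta r$ for $s-r^2\le t\le s$.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. If $\delta$ is small in terms of $\eta$ and $\Lambda$, and $\zeta$ is small in terms of $\delta$, then at every flat scale*

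*(a) $\Pi(\delta r)\le C_0\delta\,\Pi(r)$;*

*(b) if $\Pi(\delta r)\ge\delta^{1+\eta}\Pi(r)$, then $\Omega(\delta r)\le\delta^{1-3\eta}\Omega(r)$.*

*Proof.* Translate and rescale so that $(s,b_s)=(0,0)$, $r=1$ and $\Pi(1)=1$. By Eq. (3) and the strong Markov property, $p(t,x)$ is at most the probability that the backward path reaches height 1 or time $-1$ before height $-\zeta$. For $t\ge-1/2$ this is at most $C(x+\zeta)$, which proves (a).

On $[-1/2,0]\times[2\zeta,1]$, write $p=p^0+p^1$. Here both terms solve the heat equation, $p^0$ vanishes on the side $x=2\zeta$, and $0\le p^1\le C\zeta$. By odd reflection, $p^0$ has bounded derivatives on $[-1/4,0]\times[2\zeta,1/2]$.

Let $\nu=\partial_xp^0(0,2\zeta)$. Then $\Pi(\delta)\le\nu\delta+C\delta^3+C\zeta$, so the hypothesis of (b) gives $\nu\ge\delta_1/2$, where $\delta_1=\delta^\eta$.

Taylor's formula for $p^0$ and interior estimates for $p^1$ give, for $-\delta_1^2\le t\le0$ and $\delta\le x\le\delta_1$,
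$$p=x\big(\nu+O(\delta_1^2)\big),\qquad p'=\nu+O(\delta_1^2),\qquad p''=O(x).$$
Hence

$$x\phi=1+O(\delta_1),\qquad x^2\phi'=-1+O(\delta_1). \tag{13}$$

Let $f(x)=x^{1-\eta}+\delta^{2-\eta}/x$ for $x\ge\delta$, continued by its tangent line for $x<\delta$. We bound $\mathcal Lf$ on $\mathcal B_{\delta_1}$ in two regions.

- For $x>\delta$, Eq. (13) gives $\mathcal Lx^{1-\eta}\le-\frac\eta2x^{-1-\eta}$ and $\mathcal Lx^{-1}=(-2+O(\delta_1))x^{-3}<0$.
- For $x<\delta$, we have $f>0$ and $f'=-\eta\delta^{-\eta}$. Also $\phi\ge1/(2\delta)$, because $\phi$ decreases. Thus $\mathcal Lf\le\phi f'\le-\frac\eta2\delta^{-1-\eta}$.

In both regions $\mathcal Lf\le-\frac\eta2\delta_1^{-1-\eta}$. We may assume $\Omega(1)>0$. Since $2/\sigma^2\le4$, Eq. (12) shows that for every $\epsilon>0$

$$\bar w=\Omega(1)\Big(\frac9\eta\,\delta_1^{\eta-1}f(x)+\frac{|t|}{\delta_1^2}\Big)+\frac\epsilon p$$

is a strict supersolution of Eq. (11) on $\mathcal B_{\delta_1}$. It exceeds $w$ at $x=\delta_1$, at $t=-\delta_1^2$, and near the threshold. The zeroth order coefficient of $\mathcal L$ is nonpositive, so the maximum principle gives $w\le\bar w$. At $x=\delta$, where $f$ is only $C^1$, one uses a one-sided second derivative.

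Let $\epsilon\to0$. Since $f\le4\delta^{1-\eta}$ on $\mathcal B_\delta$,
$$\Omega(\delta)\le\Big(\tfrac{36}\eta\,\delta^{(1-\eta)^2}+\delta^{2-2\eta}\Big)\Omega(1)\le\delta^{1-3\eta}\,\Omega(1).\qquad∎$$

*Iteration.* Fix $\delta\le1/2$ as in the lemma, with $C_0^{1/\eta}\le\delta^{-\eta}$, and then fix $\zeta$. Neither depends on $c$. Put $r_j=\delta^j\sqrt s/2$. For $y\le\min(r_0,y_0)$, choose $n$ with $r_{n+1}<y\le r_n$. Consider the factors

$$\frac{\Omega(r_{j+1})}{\Omega(r_j)}\left(\frac{\Pi(r_{j+1})}{C_0\delta\,\Pi(r_j)}\right)^{1/\eta},\qquad j<n,$$

with the convention $0/0=0$. At a flat scale the factor is at most $\delta^{1-3\eta}$, whether or not the hypothesis of (b) holds. At any scale it is at most $\delta^{-1/\eta}$. If $J$ of these scales are not flat, multiplying the factors gives

$$\Omega(y)\le C\,\delta^{(1-4\eta)n}\,\delta^{-2J/\eta}\left(\frac{\Pi(r_0)}{r_0}\right)^{1/\eta}\left(\frac y{\rho_s(y)}\right)^{1/\eta}. \tag{14}$$

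We bound the sixth moment of each random factor.

First, let $O_j$ be $r_j^{-1}$ times the oscillation of $W$ on $[s-r_j^2,s-r_{j+1}^2]$, with the last interval extended to $s$. These variables are independent and have uniformly Gaussian tails. The oscillation of $W$ on $[s-r_j^2,s]$ is at most $r_j\sum_{j\le i<n}\delta^{i-j}O_i$. The oscillation of $g_1$ there exceeds $\zeta r_j/2$ for only boundedly many $j$. By Young's inequality,
$$J\le C+16c\,\zeta^{-2}\sum_{j<n}O_j^2 .$$
Hence $\mathbb E\,\delta^{-12J/\eta}\le C\delta^{-\eta n}$ when $c$ is small.

Second, $p_0(x)\le C|x|$ gives $p(t,x)\le C(|x|+\sqrt t)$. So all moments of $\Pi(r_0)/r_0$ are bounded uniformly in $s$.

Third, Eq. (4) gives $\mathbb E(y/\rho_s(y))^{6/\eta}\le Cy^{-\eta}$ when $c$ is small.

Hölder's inequality in Eq. (14) now yields

$$\mathbb E\,\Omega(y)^2\le Cy^{2-9\eta}/s .$$

This also holds for $r_0<y\le y_0$, since $w\le\Lambda$. By Eqs. (7) and (8),
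$$\mathbb E(A_{s+\ell}-A_s)^2\le C\ell^{\beta(4-9\eta)}/s .$$
For $s\le\ell$ we use the Hölder bound $C\ell^{2\beta}$ instead. Integrating in $s$, with $\ell=r^2$ and $\beta$ close to $1/2$, proves Proposition 3. ∎

## Appendix C: Lower bound

### C.1 Proof of Proposition 4

Suppose the proposition fails. We will find scales on which $A$ is almost linear, and conclude that a quantity depending on the future of $W$ can be predicted from its past. The scales are selected by entropy averaging, as in Hochman (2014). The prediction comes from an exponential martingale identity of the kind used by Shepp (1967).

Write $h_j=2^{-j}H$. The sequence $2^j\mathcal V(h_j)$ is nondecreasing. By assumption, it is at most $2^{o(n)}$ at $j=n$, along some sequence $n\to\infty$.

Sample $(s,W)$ from the probability measure
$$\mathbb Q=\frac{|dA_s|\,d\mathbb P}{\mathbb E|A_H|}.$$
Limits and tightness below refer to $\mathbb Q$. Under $\mathbb Q$, the process $W_{s+\cdot}-W_s$ is a Brownian motion independent of the *past* $(s,W|_{[0,s]})$. To see this, parametrize $s$ by the stopping times $\inf\{t:|A_t|>a\}$ and apply the strong Markov property.

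*Choice of scale.* Let $\Delta_j$ be the $|dA|$-mass of the dyadic interval of length $h_j$ containing $s$, and let $E_j=\mathbb E_{\mathbb Q}\log(2^j\Delta_j)$. For $i<j$, the difference $E_j-E_i$ is a mean relative entropy: it compares the distribution of mass among the generation $j$ descendants of a generation $i$ interval with the uniform distribution. So $E_j$ is nondecreasing. The value $E_0$ is finite, and Jensen's inequality gives $E_n-E_0=o(n)$.

Define

$$L_s(\theta)=\int_0^\infty e^{-\theta y}\rho_s(y)\,dy,\qquad \theta_j=h_j^{-1/2},\qquad \Sigma_j=\log\frac{L_s(\theta_j/2)}{L_s(\theta_j)}\ge0 .$$

The function $s\mapsto e^{-\theta b_s-\sigma^2\theta^2s/2}L_s(\theta)$ is nonincreasing, being the conditional mean of a killed positive martingale. Hence, if $s'$ is the first multiple of $h_n$ after $s$,

$$-\log L_s(\theta_n)\le-\log F_{s'}(1/\theta_n)+\theta_n|b_{s'}-b_s|+2 .$$

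By Eq. (4) and a union bound, the supremum of the right side over $s$ has $L^2(\mathbb P)$ norm $O(n)$. By Cauchy–Schwarz, $\mathbb E_{\mathbb Q}[-\log L_s(\theta_n)]\le Cn$. Since $\theta_j/2=\theta_{j-2}$, telescoping gives $\sum_{j=2}^n\mathbb E_{\mathbb Q}\Sigma_j\le Cn$.

By averaging over $j$, we can therefore choose $j=j(n)\in[n/3,2n/3]$ so that

$$\mathbb E_{\mathbb Q}\Sigma_j\le C,\qquad E_{j+i}-E_{j-i}\to0\quad\text{for each fixed }i .$$

Write $h=h_j$, $\theta=\theta_j$ and $\Sigma=\Sigma_j$. Holding $A$ constant after $H$, set

$$u=|A_s-A_{s-h}|,\qquad \hat A(v)=\frac{|A_{s+vh}-A_s|}{u},\qquad \hat b(v)=\theta\,(b_{s+vh}-b_s).$$

Note that $u$ and $\Sigma$ depend only on the past. The process $\hat b$ is an independent Brownian motion of variance $c$, plus a drift of size $O(1/\theta)$.

*The shift is almost linear.* Fix $i$. By Pinsker's inequality, the $4^i$ descendants in generation $j+i$ of the generation $j-i$ interval containing $s$ have asymptotically equal shares of its mass. The point $s$ is asymptotically equally likely to lie in each of them. Letting $i\to\infty$ afterwards, we find

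$$\hat A(v)\to v\ \text{ locally uniformly},\qquad \Delta_j/u\to1, \tag{15}$$

in probability. Also $\mathbb E_{\mathbb Q}\Delta_j\le Ch\,2^{o(n)}$ and $\mathbb Q(\Delta_j\le2h^2)\le Ch$. Thus $h^2\le u\le h^{3/4}$ with probability tending to one.

We also need a bound for large $v$. Consider the generation $j$ intervals whose mass is multiplied by more than $G2^i(i+1)^2$ when the next $2^i$ intervals are joined to them. Together they carry at most a fraction $2/(G(i+1)^2)$ of the total mass. Summing over $i\ge0$ shows that

$$\hat A(v)\le G_n(1+v)\log^2(2+v)\quad\text{for all }v\ge0,\qquad\text{with }G_n\text{ tight}. \tag{16}$$

*A prediction.* Given $W$, let $\mathbb P^\theta$ describe a particle with extra drift $-\sigma^2\theta$. It starts at time $s$, at a distance from threshold with density $e^{-\theta y}\rho_s(y)/L_s(\theta)$. By Girsanov's theorem,

$$L_s(\theta)\,\mathbb P^\theta(T\in dt)=e^{-\theta(b_t-b_s)-\sigma^2\theta^2(t-s)/2}M(dt),\qquad t>s,$$

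$$L_s(\theta)\,\mathbb P^\theta(T>H)\le e^{-\theta(b_H-b_s)-\sigma^2\theta^2(H-s)/2}.$$

The same formulas hold with tildes, and with the same measure $M$ on $(s,H]$. Therefore

$$\frac{\tilde L_s(\theta)}{L_s(\theta)}-1=\mathbb E^\theta\big[e^{-\theta(A_T-A_s)}-1;\ T\le H\big]+o(h^2) \tag{17}$$

in probability. For the remainder we used that $s<H$ almost surely and that $-\log L_s(\theta)=O(n)$ in probability.

Let $\tau=(T-s)/h$, and let $z$ be $\theta$ times the starting distance. Then $\tau$ is the first zero of $z+\sigma B_v-\sigma^2v-\hat b(v)$, and $\mathbb E^\theta e^{z/2}=e^\Sigma$. Chernoff's bound gives

$$\mathbb P^\theta(\tau>v)\le\exp\big(\Sigma-\tfrac38\sigma^2v-\tfrac12\hat b(v)\big). \tag{18}$$

In particular, $\mathbb E^\theta e^{\sigma^2\tau/8}$ is tight. On $\{T\le H\}$, Eq. (16) and $\theta u\le h^{1/4}$ give
$$\theta|A_T-A_s|=\theta u\hat A(\tau)\le o(1)(1+\tau).$$
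We may thus linearize the exponential in Eq. (17). Using Eqs. (15) and (16), we obtain

$$\frac1{\theta u}\left|\frac{\tilde L_s(\theta)}{L_s(\theta)}-1\right|-\mathbb E^\theta\tau\longrightarrow0\quad\text{in probability}. \tag{19}$$

The first term depends only on the past.

*The prediction is impossible.* By log-concavity, $(\log\rho_s)'$ is bounded below on $(0,1]$. With probability tending to one, the density of $z$ therefore has logarithmic derivative at least $-2$ on $(0,4]$. In that case $\mathbb P^\theta(z\ge2)\ge1/(1+e^4)$. So there is an event in the past, of probability at least $1/2$, on which this bound holds and $\Sigma\le C$. On this event, consider two possible futures.

- If $\hat b\le1$ on $[0,1]$, then $\mathbb E^\theta\tau\ge\mathbb P^\theta(\tau>1)\ge\epsilon_0$, for a constant $\epsilon_0>0$.
- If $\hat b(v)\ge R-\sigma^2v/4$ for all $v\ge\epsilon_0/4$, with $R$ a large constant, then Eq. (18) gives $\mathbb E^\theta\tau\le\epsilon_0/2$.

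Given the past, both futures have probabilities bounded away from zero as $n\to\infty$. This contradicts Eq. (19). ∎

### C.2 Proof of Theorem 1 (iv)

Let $\mathbb E_j$ denote expectation under hypothesis $j$. For any bounded function $\Phi$ of the spikes, the variational formula for relative entropy gives

$$I_N\ge\mathbb E_1\Phi-\log\mathbb E_0e^\Phi . \tag{20}$$

Under hypothesis 0, let $\tilde b=\sqrt c\,W+g_0$ denote the actual threshold. Then, under either hypothesis, the conditional survival function $m$ of the observed cells is that of $\tilde X$ absorbed at $\tilde b$.

*An ideal statistic.* Fix a small $a>0$. Propositions 1 and 4 give $h^{1-\chi}\le\mathcal V(h)\le Ch^{1/3}$. For large $N$, there is therefore a dyadic scale $h\in[N^{-6a},N^{-a}]$ with
$$\mathcal V(2h)\ge2^{1/10}\,\mathcal V(h).$$
Otherwise $\mathcal V$ would be at least $N^{-3a/2}/C$ at the lower end of this range, where it is at most $CN^{-2a}$.

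Write $\delta_kf=f((k+1)h)-f(kh)$, and let sums run over $1\le k\le H/h-2$. The increments of $A$ have one sign, and the omitted last product has mean $O(h^{2\beta})=o(\mathcal V(h))$ for $\beta$ near $1/2$. Since $(2^{1/10}-1)/2>1/30$,

$$\mathbb E_1\sum_k\delta_{k-1}A\;\delta_kA\ge\mathcal V(h)/30 .$$

Define

$$\Psi(u,f)=\frac1{ch}\sum_k\Big(u_k\,\delta_k(f-g_0)-\tfrac12u_k^2\Big).$$

Under hypothesis 0, $\mathbb E_0e^{\Psi(u,\tilde b)}=1$ whenever each $u_k$ is bounded and known at time $kh$. Under hypothesis 1, take $u_k=\delta_{k-1}A/30$. The increments of $W$ contribute nothing to the mean, and $g_1-g_0$ contributes $O(1)$. Hence

$$\mathbb E_1\Psi(u,\tilde b)\ge\frac{\mathcal V(h)}{1800\,ch}-C\ge\frac{N^{a\chi}}C-C . \tag{21}$$

*Reconstruction from spikes.* Let $m^*$ be the empirical survival function, and put
$$\epsilon=N^{-1/4},\qquad d=h^4,\qquad \ell=d^4 .$$
By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), applied given $W$, we have $\sup_{[0,H]}|m^*-m|\le\epsilon$ except with probability at most $2e^{-2\sqrt N}$.

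Insert $m^*$ into Eq. (5), with $s=0$ and the initial law of $\lambda\xi$, and call the result $S^*$. Set

$$\tilde b^*_t=\inf\{x:m^*(t)-S^*(t,x)>3\epsilon\},$$

replacing infinite values by zero. If $\sup|m^*-m|\le\epsilon$, then $|S^*-\tilde S|\le\epsilon$, and so

$$\tilde F_t(d)>5\epsilon\quad\Longrightarrow\quad0\le\tilde b^*_t-\tilde b_t\le d . \tag{22}$$

Define $b^*$ in the same way from the initial law of $\xi$. Let $u_k^*$ be $\delta_{k-1}(\tilde b^*-b^*)/30$, truncated to $[-1,1]$. It depends only on spikes up to time $kh$.

Let $\mathcal E$ be the event that $m^*(t)-m^*(t+\ell)>8\epsilon$ at every grid time $t\le H-h$. Our statistic is

$$\Phi=1_{\mathcal E}\,\max\big\{0,\ \min\{\Psi(u^*,\tilde b^*),\,h^{-2}\}\big\}.$$

*Hypothesis 0.* If $a$ is small, then outside an event of probability at most $\exp(-h^{-3})$ we have $\sup|m^*-m|\le\epsilon$, and $\tilde b$ oscillates by at most $d/2$ on $[t,t+\ell]$ for each grid time $t$. If $\mathcal E$ also occurs, then

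$$6\epsilon<m(t)-m(t+\ell)\le\tilde F_t(d)+2e^{-d^2/8\ell}\le\tilde F_t(d)+\epsilon .$$

Eq. (22) then applies at every grid time used. It gives $\Psi(u^*,\tilde b^*)\le\Psi(u^*,\tilde b)+Cd/h^2$. Consequently

$$\mathbb E_0e^\Phi\le1+e+\exp(h^{-2}-h^{-3})\le5 .$$

*Hypothesis 1.* By Eq. (4) with a fixed small $q$, we have $F_t(d/\Lambda)>5\epsilon$ and $M(t,t+\ell]>10\epsilon$ at all grid times, except with probability $Ch^{-C}N^{-q/4}$. This is at most $h^5$ if $a$ is small. All moments of $h\Psi(u,\tilde b)$ are bounded, and the increments of $A$ and $\tilde b$ are at most 1 outside an event of probability negligible in $h$.

Thus, outside an event of probability $2h^5$, the event $\mathcal E$ occurs, both thresholds are reconstructed to within $d$, and $\Phi\ge\Psi(u,\tilde b)-1$. By Cauchy–Schwarz, the exceptional event contributes $o(1)$ to the mean of $\Psi(u,\tilde b)$. Hence $\mathbb E_1\Phi\ge\mathbb E_1\Psi(u,\tilde b)-2$.

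Eqs. (20) and (21) give $I_N\ge N^{a\chi}/C-C$, which proves (iv) with exponent $a\chi/2$. ∎
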